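# The Minimal State Dimension of Exact, Continuous and Stable Multi-Proximal Algorithms for Nonsmooth Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting algorithms handle a sum of proximable functions by storing auxiliary variables. This paper determines how many are needed when the algorithm may be nonlinear. Each of $n$ agents has a decision in $\mathbb R^q$, a known smooth strongly convex cost and $m\ge2$ black-box convex costs. The agents share a linear constraint of rank $r$ that fixes no agent's decision. We consider deterministic, time-invariant iterations and flows that make any finite number of adaptive proximal, value and subgradient calls per evaluation. Suppose that the dynamics are continuous in the state and the costs, every trajectory converges to a Lyapunov stable equilibrium, and every equilibrium yields the solution. Then the state has dimension at least $(m-1)nq+r$. This bound is attained when the smooth costs have Lipschitz gradients. In resource allocation, the calls of each agent must moreover depend on $mq$ variables besides the decisions, and the multi-proximal algorithm of Wei et al. attains this number. The lower bounds also hold, without continuity or stability, for piecewise Lipschitz programs whose equilibria exist and yield the solution. If neither stability nor this regularity is required, one real variable can suffice.

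## 1 Introduction

This paper asks how many variables an algorithm needs to solve a nonsmooth resource allocation problem exactly. In economic dispatch, constrained coordination and the fused LASSO, the cost of an agent is a smooth function plus $m$ nonsmooth ones. Each nonsmooth term has a simple proximal operator, but their sum does not. Wei et al. [1] obtain Lipschitz dynamics for such problems by giving every agent $m-1$ auxiliary vectors that estimate subgradients. The state then grows with $m$, although the solution does not. One might hope to avoid this growth through nonlinear updates, adaptive step sizes, or inner loops that recompute the subgradients. We show that none of these saves a single variable in a continuous, stable algorithm whose equilibria are correct.

### Literature review

Auxiliary variables of this kind also occur in the proximal augmented Lagrangian flow [2] and in projective splitting [3], whose update is nonlinear. Their necessity has been studied under the name *lifting*.

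Ryu [4] considered schemes built from resolvents, vector additions and multiplications by fixed scalars. He proved that such schemes cannot split three operators with one stored vector. Malitsky and Tam [5] proved that $m$ operators need $m-1$ vectors if the scheme is also *frugal*, meaning that each resolvent is used once per step. They asked whether frugality matters for $m\ge4$. Later work treats forward steps [6], linear compositions [7], graphs and trees [8, 9], and variable step sizes [10]. The lower bounds in this literature rest on a matrix representation of the scheme, which nonlinear algorithms do not have.

Dimension bounds for nonlinear allocation mechanisms are classical in economics [11], including bounds derived from stability [12]. There an agent knows its own characteristics completely, and only messages are counted. Here the obstacle is the oracle access of an agent to its own costs.

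Our proof combines the resisting oracle of Nemirovsky and Yudin [13] with $Z_N$-sets from infinite-dimensional topology [14]. Lemma 2 is a finite-dimensional form of Uspenskij's selection principle [15], and we include a proof.

### Contribution

**(i)** We prove the lower bound $(m-1)nq+r$ for deterministic, time-invariant algorithms that are exact, continuous and semistable. No regularity is imposed on the computations between oracle calls. Stability is not needed if the state space is compact and convex.

**(ii)** We prove the same bound for exact piecewise Lipschitz programs that have an equilibrium on every instance. This extends the $m-1$ bound of [4, 5] to nonlinear, adaptive and non-frugal splittings.

**(iii)** We prove a corresponding bound for every group of agents. The bound for the whole network is attained by a centralized algorithm when the smooth costs have Lipschitz gradients. In resource allocation, the bound for one agent is attained on every strongly connected digraph by the first algorithm of [1], with suitable gains.

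### Organization

Section 2 collects the tools. Section 3 defines the problem and the class of algorithms. Section 4 proves the lower bound and gives two algorithms that attain it. Section 5 discusses the hypotheses through examples, and Section 6 concludes.

## 2 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb I=[0,1]$.

### 2.1 Graph Theory

Let $L$ be the Laplacian of a strongly connected digraph on $n\ge2$ nodes. Let $h>0$ satisfy $h^TL=0$ and $\sum_ih_i=1$. Put $H=\operatorname{diag}(h)$ and $h_*=\min_ih_i\le1/2$. These matrices act blockwise on $\mathbb R^{nq}$. Write $\langle v,w\rangle_H=v^THw$, $\bar v=\sum_ih_iv_i$ and $v_\perp=v-\mathbf 1\otimes\bar v$.

**Lemma 1.** *There is $\lambda>0$ such that $v^THLv\ge\lambda|v_\perp|_H^2$ for all $v$.*

Indeed, $HL$ has zero row and column sums, and its symmetric part is the Laplacian of a connected undirected graph.

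### 2.2 Proximal Operator

For a convex $f:\mathbb R^q\to\mathbb R$ and a symmetric positive definite $M$, let
$$\operatorname{prox}^M_f[y]=\arg\min_p\Big\{f(p)+\tfrac12(p-y)^TM(p-y)\Big\}.$$
Then
$$p=\operatorname{prox}^M_f[y]\iff M(y-p)\in\partial f(p).\tag{1}$$
The point $p$ is locally Lipschitz in $(M,y)$. It is also continuous under uniformly small convex changes of $f$. For $M=I/\tau$ we write $\operatorname{prox}_{\tau f}$.

### 2.3 Thin Sets

Fix an integer $N\ge0$ and a compact convex subset $Y$ of a Banach space. Give $C(\mathbb I^N,Y)$ the uniform metric.

**Definition 1.** A closed set $A\subset Y$ is **thin in $Y$** if the maps whose image misses $A$ are dense in $C(\mathbb I^N,Y)$. Otherwise it is **thick in $Y$**.

Thin sets are the $Z_N$-sets of topology, and they play the role of sets of codimension greater than $N$. Thick sets are nonempty. The maps that miss a given closed set form an open set. Hence, by Baire's theorem, a closed set covered by countably many thin sets is thin.

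**Lemma 2.** *Let $A\subset\mathbb I^N\times Y$ be closed, and suppose that every fibre $A_t=\{y:(t,y)\in A\}$ is thin. Then the maps whose graph misses $A$ are dense in $C(\mathbb I^N,Y)$.*

**Proof.** We prove the following statement for $k=0,\dots,N$: if $A\subset\mathbb I^k\times Y$ is closed with thin fibres, then the maps $\eta$ satisfying $(t_1,\dots,t_k,\eta(t))\notin A$ for all $t\in\mathbb I^N$ are dense. The case $k=0$ is Definition 1, and the case $k=N$ is the lemma.

Assume the statement for some $k<N$, and let $A\subset\mathbb I^{k+1}\times Y$ be closed with thin fibres. Put $\tau=t_{k+1}$ and let $t'$ collect the other coordinates. A map $\eta$ is then a path $\tau\mapsto\eta_\tau$ in the convex set $\mathcal C=C(\mathbb I^{N-1},Y)$. Given $\eta$ and $\varepsilon>0$, define
$$U_\tau=\{c\in\mathcal C:(t_1,\dots,t_k,\tau,c(t'))\notin A\text{ for all }t'\},$$
$$W_\tau=\{c\in U_\tau:\|c-\eta_\tau\|<\varepsilon\}.$$
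By compactness of $\mathbb I^{N-1}$, the set $\{(\tau,c):c\in W_\tau\}$ is open in $\mathbb I\times\mathcal C$.

Fix $\tau$. The induction hypothesis, applied to the slice of $A$ at $\tau$, says that every path in $\mathcal C$ is a uniform limit of paths in $U_\tau$. Thus $W_\tau$ is nonempty. It is also path connected: approximate the segment between two of its points by a path in $U_\tau$, and join the ends by short segments.

By openness and compactness, there are $0=\tau_0<\dots<\tau_l=1$ and $c_1,\dots,c_l$ such that $c_a\in W_\tau$ for all $\tau\in[\tau_{a-1},\tau_a]$. Join $c_a$ to $c_{a+1}$ by a path in $W_{\tau_a}$. This path is compact, so it lies in $W_\tau$ for all $\tau$ in a short interval $[\tau_a,\tau_a+\delta]$. Traverse it during that interval, and stay constant between these intervals. This gives a continuous path $\eta'$ with $\eta'_\tau\in W_\tau$ for every $\tau$, as required. ∎

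## 3 Problem Description

Consider
$$\min_{x\in\mathbb R^{nq}}F(x)=\sum_{i=1}^n\sum_{j=0}^mf_i^j(x_i)\quad\text{s.t.}\quad Bx=\sum_{i=1}^nB_ix_i=b,\tag{2}$$
where $m\ge2$. Write $F^j(x)=\sum_if_i^j(x_i)$. The *resource allocation problem* of [1] has $n\ge2$, $B_i=I_q$ and $b=\sum_id_i$. The minimization of a single sum has $n=1$, $B=0$ and $b=0$.

**Assumption 1.** Each $f_i^0$ is twice continuously differentiable and $c$-strongly convex, with $c>0$.

**Assumption 2.** The constraint is feasible, and there is $u\in\ker B$ with $u_i\ne0$ for every $i$.

Assumption 2 says that the constraint fixes no agent's decision. It holds in both special cases.

The data $F^0,B,b$ are fixed and known. An **instance** is a family $f=(f_i^j)_{i\le n,\,1\le j\le m}$ of real-valued convex functions. Allowing extended-valued functions would only enlarge the class that an algorithm must solve. The optimality conditions are standard [16].

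**Lemma 3.** *Under Assumptions 1 and 2, every instance has a unique solution. A feasible $x$ is the solution if and only if there are $v$ and $g_{ij}\in\partial f_i^j(x_i)$ such that $\nabla f_i^0(x_i)+\sum_{j=1}^mg_{ij}=B_i^Tv$ for all $i$.*

An instance is accessed through two kinds of calls.

- A **proximal call** $(i,j,M,y)$ returns $p=\operatorname{prox}^M_{f_i^j}[y]$. We say that it *examines* $p$ and *exhibits* the subgradient $M(y-p)$ at $p$.
- A **local call** $(i,j,y)$ returns $f_i^j(y)$ and the least-norm element of $\partial f_i^j(y)$. It *examines* $y$.

**Definition 2.** An **algorithm** consists of a nonempty closed or open subset $\mathcal D$ of a Euclidean space and a deterministic procedure. For every instance $f$ and state $s\in\mathcal D$, the procedure halts after finitely many calls and returns a vector $V_f(s)$ and an output $X_f(s)$. We call this computation the *run* at $s$. The dynamics are
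$$s_{t+1}=s_t+V_f(s_t)\qquad\text{or}\qquad\dot s=V_f(s).$$
They are required to have a unique solution $\Phi^f_t(s)\in\mathcal D$, $t\ge0$, from every $s$. An *equilibrium* is a zero of $V_f$.

The number of calls need not be bounded, and each call may depend arbitrarily on the state and the earlier answers.

We say that a sequence of instances converges to $f$ if its differences from $f$ are $C^2$ and tend to zero uniformly, together with their first two derivatives. This strong notion of convergence makes the continuity requirement below weak.

**Definition 3.** An algorithm is

- **exact** if, for every instance, the output at every equilibrium is the solution;
- **continuous** if $V_f(s)$ is jointly continuous in $(s,f)$;
- **semistable** if, for every instance, every trajectory converges to a Lyapunov stable equilibrium in $\mathcal D$.

Exactness holds whenever the output converges to the solution from every initial state. Semistability is the property sought in [1], and every averaged nonexpansive iteration with a fixed point has it.

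Some variables will not be counted. A block of the state is **primal** if its value at every equilibrium is a fixed function of the solution. Examples are the decision vector, its past values and its velocity. The primal block may be empty.

**Definition 4.** A nonempty set $J$ of agents has **width $N$** if there are a map $\pi_f(s)\in\mathbb R^N$, called the *view*, and a fixed rule with the following property. In every run, the rule determines the next call to the functions of $J$, or decides that there is none. It does so from $\pi_f(s)$, the primal block, and the answers to the earlier calls to those functions.

The rule is **piecewise Lipschitz** if, for each value of the primal block, its domain is a countable union of sets on each of which its discrete choices are constant and the arguments $M,y$ are Lipschitz.

For the whole network, the view can be taken to be the list of non-primal coordinates. For one agent in a distributed algorithm, it can be the agent's auxiliary variables together with the messages it receives. Halting programs built from arithmetic, $C^1$ functions, comparisons, rounding and loops give piecewise Lipschitz rules.

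## 4 Multi-Proximal Algorithms of Minimal Dimension

The relevant space is
$$\Lambda=\Big\{(g_{ij})\in\mathbb R^{mnq}:\ \text{for some }v,\ \sum_{j=1}^mg_{ij}=B_i^Tv\text{ for all }i\Big\}.$$
Let $\Lambda_J$ be its projection onto the coordinates with $i\in J$, and let $B_J=[B_i]_{i\in J}$. Then
$$\dim\Lambda_J=|J|(m-1)q+\operatorname{rank}B_J.\tag{3}$$

### 4.1 Lower Bound for Nonlinear Algorithms

We construct instances that share one solution but have different optimal subgradients. These subgradients are spread over infinitely many scales, so that finitely many calls cannot locate them. The run at an equilibrium must nevertheless exhibit them.

Let $\hat x$ minimize $F^0$ subject to $Bx=b$, so that $\nabla F^0(\hat x)\in\operatorname{range}B^T$. With $u$ from Assumption 2, put
$$x^*=\hat x-u,\qquad a_i=\frac{\nabla f_i^0(\hat x_i)-\nabla f_i^0(x_i^*)}m.$$
Strong convexity gives $\langle a_i,u_i\rangle>0$. Hence
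$$\|\xi\|_i^2=\langle a_i,\xi\rangle^2+|\xi|^2-\frac{\langle u_i,\xi\rangle^2}{|u_i|^2}$$
defines a norm on $\mathbb R^q$ whose gradient at $u_i$ is $a_i$. Its subdifferential at $0$ is a solid ellipsoid $C_i$ centred at $0$, and $a_i$ is the unique maximizer of $\langle\cdot,u_i\rangle$ on $C_i$.

Let $\chi$ be a smooth function that equals $1$ near $0$ and vanishes outside the unit ball. For radii $\varepsilon_k>0$, define
$$Q=\{\theta=(\theta_1,\theta_2,\dots):\theta_k\in\Lambda,\ |\theta_k|\le\varepsilon_k\},\qquad\sigma(\theta)=\sum_k\theta_k.$$
To each $\theta\in Q$ we attach the instance
$$f_i^j(x_i^*+\xi)=\|\xi\|_i+\tfrac12|\xi|^2+\sum_{k\ge1}\chi(2^k\xi)\langle\theta_{k,ij},\xi\rangle.\tag{4}$$
Choose the radii so small that the $k$th summand has $C^2$ norm at most $2^{-k-1}$, and that the closed ball of radius $\sum_k\varepsilon_k$ lies in the interior of every $C_i$.

Then $Q$ is compact and convex in $\ell^1(\Lambda)$, and the instance depends continuously on $\theta$. We write $V_\theta,\Phi^\theta,\pi_\theta$ for the corresponding maps. Each function (4) is $\frac12$-strongly convex and smooth away from $x_i^*$. It satisfies
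$$f_i^j(x_i^*)=0,\qquad\partial f_i^j(x_i^*)=\sigma_{ij}(\theta)+C_i,\qquad0\in\operatorname{int}\partial f_i^j(x_i^*).$$

Put $g_{ij}(\theta)=a_i+\sigma_{ij}(\theta)$. The vector with blocks $\nabla f_i^0(x_i^*)+\sum_jg_{ij}(\theta)$ lies in $\operatorname{range}B^T$. By Lemma 3, $x^*$ is the solution for every $\theta$. Since $g_{ij}(\theta)$ maximizes $\langle\cdot,u_i\rangle$ on $\partial f_i^j(x_i^*)$ and $Bu=0$, the directional derivative of $F$ satisfies
$$F'(x^*;u)=0.\tag{5}$$

A **cylinder of depth $k$** is a subset of $Q$ obtained by fixing $\theta_1,\dots,\theta_k$. All instances in such a cylinder coincide near every point with $|\xi|\ge2^{-k}$.

**Lemma 4.** *Let an exact algorithm have an equilibrium $s$ for the instance $\theta$. Then, for every $(i,j)$, some proximal call to $f_i^j$ in the run at $s$ exhibits $g_{ij}(\theta)$.*

**Proof.** Suppose that this fails for $\varphi=f_i^j$. Let $\Gamma$ consist of $0$ and all subgradients of $\varphi$ exhibited at $x_i^*$. This is a finite subset of $\partial\varphi(x_i^*)\setminus\{g_{ij}(\theta)\}$, so
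$$\max_{g\in\Gamma}\langle g,u_i\rangle<\varphi'(x_i^*;u_i).\tag{6}$$
Choose $\rho>0$ such that every point other than $x_i^*$ examined by a call to $\varphi$ is at distance greater than $\rho$ from $x_i^*$. Define
$$\ell_1(p)=\max_{g\in\Gamma}\langle g,p-x_i^*\rangle,\qquad\ell_2(p)=\sup_{|y-x_i^*|\ge\rho}\big\{\varphi(y)+\langle\nabla\varphi(y),p-y\rangle\big\},$$
and let $\tilde\varphi=\max\{\ell_1,\ell_2\}$.

The function $\tilde\varphi$ is convex and real-valued. It is at most $\varphi$, and it equals $\varphi$ when $|p-x_i^*|\ge\rho$. Strong convexity gives $\ell_2(x_i^*)\le-\rho^2/4$, so $\tilde\varphi=\ell_1$ near $x_i^*$. In particular, $\tilde\varphi(x_i^*)=0$ and $\partial\tilde\varphi(x_i^*)=\operatorname{conv}\Gamma$.

Replace $\varphi$ by $\tilde\varphi$. Every proximal call keeps its answer by (1). Every local call keeps its answer too; at $x_i^*$ this uses $0\in\Gamma$. The run is therefore unchanged, and $s$ is still an equilibrium with output $x^*$. By (5) and (6), however, $u$ is now a feasible descent direction at $x^*$. This contradicts exactness. ∎

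Write $\sigma_J(\theta)$ for the projection of $\sigma(\theta)$ onto $\Lambda_J$.

**Lemma 5.** *Let $Y$ be a cylinder of depth $k$.*

*(i) If $A$ is thick in $Y$ and $l\ge k$, there is a cylinder $Y'\subset Y$ of depth $l$ such that $A\cap Y'$ is thick in $Y'$.*

*(ii) If $N<\dim\Lambda_J$, then every set $\{\theta\in Y:\sigma_J(\theta)=e\}$ is thin in $Y$.*

**Proof.** (i) Write $Y=Y_1\times Y_2$, where $Y_2$ carries the coordinates after the $l$th. Suppose that all fibres of $A$ over $Y_1$ are thin. Given a map $(\eta_1,\eta_2):\mathbb I^N\to Y$, apply Lemma 2 to $\{(t,y):(\eta_1(t),y)\in A\}$. An arbitrarily small change of $\eta_2$ makes the map miss $A$. So $A$ is thin, a contradiction.

(ii) Since $Y$ is convex, every map $\mathbb I^N\to Y$ can be approximated by a piecewise affine map $\eta$ into $Y$. After a slight shrinking, its $(k+1)$st coordinate stays in the interior of its ball. The set $\sigma_J(\eta(\mathbb I^N))$ has measure zero in $\Lambda_J$. Adding a suitable arbitrarily small constant to that coordinate therefore moves this set off $e$. ∎

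The next lemma turns stability into a topological property of the equilibria. It does not require them to be isolated or to form a bounded set.

**Lemma 6.** *Consider a continuous algorithm with a jointly continuous view. Suppose that the algorithm is semistable, or that $\mathcal D$ is compact and convex. Then there are a cylinder $Y$ and a compact $K\subset\mathcal D$ such that, after an affine rescaling of the view, the compact set*
$$E=\{(\pi_\theta(s),\theta):s\in K,\ \theta\in Y,\ V_\theta(s)=0\}\subset\mathbb I^N\times Y$$
*meets the graph of every continuous $\eta:\mathbb I^N\to Y$.*

**Proof.** Once $K$ and $Y$ are chosen, we rescale so that $\pi_\theta(s)\in\mathbb I^N$ on $K\times Y$.

Suppose first that the algorithm is semistable. The point $\Phi_t^\theta(s)$ is continuous in $(s,\theta)$. For flows, this is the continuous dependence of unique solutions of a continuous differential equation [17].

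Fix $s_0\in\mathcal D$. Choose compact sets $K_1\subset K_2\subset\cdots$ in $\mathcal D$ such that every compact subset of $\mathcal D$ lies in one of them. The sets
$$\{\theta:\Phi_t^\theta(s_0)\in K_l\text{ for all }t\ge0\}$$
are closed, and they cover $Q$ because trajectories converge. By Baire's theorem, one of them has interior in $Q$ and hence contains a cylinder $Y$. Let $K$ be the corresponding $K_l$. We claim that
$$\sup_{\theta\in Y}\big|V_\theta(\Phi_t^\theta(s_0))\big|\to0\quad\text{as }t\to\infty.\tag{7}$$

Fix $\delta>0$ and $\theta\in Y$. A stable equilibrium has an open neighbourhood whose trajectories stay in $\{|V_\theta|<\delta\}$. The trajectory from any $s\in K$ enters such a neighbourhood at some time, and trajectories from nearby points are in it at the same time. By compactness of $K$, there is $t_\theta$ with
$$\max_{s\in K}\big|V_\theta(\Phi^\theta_{t_\theta}(s))\big|<\delta.$$
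The same inequality, with the same time $t_\theta$, holds for all $\theta'\in Y$ near $\theta$. Applying it to $s=\Phi^{\theta'}_{t-t_\theta}(s_0)\in K$ gives $|V_{\theta'}(\Phi_t^{\theta'}(s_0))|<\delta$ for all $t\ge t_\theta$. Compactness of $Y$ now proves (7).

Given $\eta$ and $t$, Brouwer's theorem provides $\zeta_t\in\mathbb I^N$ such that
$$\zeta_t=\pi_{\eta(\zeta_t)}(s_t),\qquad\text{where }s_t=\Phi_t^{\eta(\zeta_t)}(s_0)\in K.$$
Let $(\zeta,s)$ be a cluster point of $(\zeta_t,s_t)$ as $t\to\infty$. Then $\zeta=\pi_{\eta(\zeta)}(s)$, and $V_{\eta(\zeta)}(s)=0$ by (7). Thus $(\zeta,\eta(\zeta))\in E$.

Suppose instead that $\mathcal D$ is compact and convex. Take $K=\mathcal D$ and $Y=Q$, and let $P_{\mathcal D}$ be the projection onto $\mathcal D$. By Brouwer's theorem, the map
$$(s,\zeta)\mapsto\big(P_{\mathcal D}(s+V_{\eta(\zeta)}(s)),\ \pi_{\eta(\zeta)}(s)\big)$$
has a fixed point. There $V_{\eta(\zeta)}(s)$ lies in the normal cone of $\mathcal D$. It also lies in the tangent cone, because $\mathcal D$ is invariant. Hence it is zero. ∎

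We can now prove the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Consider an exact algorithm in which a set $J$ of agents has width $N$. Suppose that one of the following holds.*

*(a) The algorithm and the view are continuous, and the algorithm is semistable.*

*(b) The algorithm and the view are continuous, and $\mathcal D$ is compact and convex.*

*(c) The rule of $J$ is piecewise Lipschitz, and every instance has an equilibrium.*

*Then*
$$N\ge|J|(m-1)q+\operatorname{rank}B_J.$$

**Proof.** In view of (3), suppose that $N<\dim\Lambda_J$.

**Cases (a) and (b).** By Lemmas 6 and 2, some fibre $E_\zeta$ is thick in $Y$. Every $\theta\in E_\zeta$ has an equilibrium with view $\zeta$. These equilibria have the same primal block, since all instances (4) have the solution $x^*$. In their runs, the calls to $J$ therefore follow one fixed strategy, which depends only on the earlier answers.

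We follow this strategy and maintain a closed set $A\subset E_\zeta$ that is thick in some cylinder and on which all answers so far are constant. Initially $A=E_\zeta$. The next call is the same for all $\theta\in A$. Say that it is a call to $f_i^j$.

- A local call at $x_i^*$ returns $(0,0)$ for every $\theta$, so we keep $A$.
- A local call at another point has a constant answer on each sufficiently deep cylinder. We shrink $A$ by Lemma 5(i).
- A proximal call has an answer $p(\theta)$ that is continuous in $\theta$. The closed sets
$$A_0=\{\theta\in A:p(\theta)=x_i^*\},\qquad A_l=\{\theta\in A:|p(\theta)-x_i^*|\ge2^{-l}\},\quad l\ge1,$$
cover $A$, so one of them is thick. If $A_0$ is thick, we replace $A$ by $A_0$. Otherwise Lemma 5(i) gives $l\ge1$ and a cylinder $Y'$ of depth at least $l$ in which $A_l\cap Y'$ is thick. For $\theta\in A_l\cap Y'$, all instances in $Y'$ coincide near $p(\theta)$. By (1), they all give the answer $p(\theta)$. We replace $A$ by $A_l\cap Y'$.

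This process stops. Otherwise the nested nonempty compact sets $A$ would have a common point $\theta\in E_\zeta$, whose run would make infinitely many calls.

On the final set $A$, the complete list of calls to $J$ and their answers is constant. By Lemma 4, $\sigma_J$ takes only finitely many values on $A$. By Lemma 5(ii), $A$ is thin in its cylinder, a contradiction.

**Case (c).** Call a run *$k$-separated* if every call to a function of agent $i$ examines either $x_i^*$ or a point at distance at least $2^{-k}$ from it. Every run is $k$-separated for all large $k$.

Let $Y$ be a cylinder of depth $k$, and let $\theta^Y$ be its element with zero tail. Consider a $k$-separated run at an equilibrium of some $\theta\in Y$. Each answer is of one of two types. It is either the constant answer associated with $x_i^*$, or the answer that $\theta^Y$ gives at a point away from $x_i^*$. Both are piecewise Lipschitz functions of the call, and neither depends on $\theta$.

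For each finite sequence of types, all calls to $J$ and their answers are therefore piecewise Lipschitz functions of the view. By Lemma 4, $\sigma_J(\theta)$ lies in a countable union of Lipschitz images of bounded subsets of $\mathbb R^N$. Since $N<\dim\Lambda_J$, the closures of these images are nowhere dense. Denote this countable family of closed sets by $\mathcal Z(Y)$. It depends only on $Y$.

Given any cylinder and any closed nowhere dense $Z\subset\Lambda_J$, there is a deeper cylinder inside it whose image under $\sigma_J$ misses $Z$. Indeed, choose the next coordinate so that the projected partial sum lies outside $Z$. Then set further coordinates to zero until the sum of the remaining radii is smaller than the distance to $Z$.

By diagonal enumeration, we obtain cylinders $Y_1\supset Y_2\supset\cdots$ of increasing depth such that every member of every $\mathcal Z(Y_l)$ is missed by the image of some later cylinder. Their common point $\theta$ has an equilibrium. Its run is separated at the depth of some $Y_l$, so $\sigma_J(\theta)$ belongs to a member of $\mathcal Z(Y_l)$. This is a contradiction. ∎

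**Corollary 1.** *Let Assumptions 1 and 2 hold. An exact, continuous and semistable algorithm has at least $(m-1)nq+\operatorname{rank}B$ non-primal state coordinates. In resource allocation, every agent with a continuous view has width at least $mq$ in such an algorithm.*

**Proof.** Apply Theorem 1(a) first to all agents, with the non-primal coordinates as the view, and then to $J=\{i\}$. ∎

**Remark 1.** Theorem 1 also covers resolvent splittings for $0\in A_1x+\dots+A_mx$ in $\mathbb R^q$. Take $n=1$, $B=0$ and $f^0=\frac12|\cdot|^2$. Apply the splitting to $A_1=\partial(f^0+f^1)$ and $A_j=\partial f^j$ for $j\ge2$. Each resolvent evaluation is one proximal call.

A fixed-point encoding in the sense of [4, 5] is exact and has an equilibrium on every instance. By Theorem 1(c), it needs $(m-1)q$ real variables, however many resolvents it evaluates and whatever piecewise Lipschitz operations it uses. In particular, frugality does not affect the minimal lifting. ♦

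### 4.2 Algorithm Design with Minimal Total Dimension

Translate by a feasible point so that $b=0$. Let $\Pi$ be the orthogonal projector onto $\ker B$. Grouping coordinates by $j$ gives
$$\Lambda=\Big\{(z^1,\dots,z^m):\Pi\sum_jz^j=0\Big\},\qquad\Lambda^\perp=\{(x,\dots,x):x\in\ker B\}.$$
Let $P_\Lambda$ be the orthogonal projector onto $\Lambda$. From a state $z\in\Lambda$, compute $\mathbf x=(x^1,\dots,x^m)$ successively by
$$x^j=\operatorname{prox}_{\tau F^j}\Big[z^j+\frac2{m-1}\Pi\sum_{k<j}x^k-\tau\delta_{jm}\Pi\nabla F^0(\Pi x^1)\Big],\tag{8}$$
where $\delta_{jm}$ is the Kronecker symbol. Set $V_f(z)=-\frac12P_\Lambda\mathbf x$, and output $x^1$. This adapts the complete-graph splitting of [8] to a linear constraint, with a forward step as in [18].

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\nabla F^0$ be $\ell$-Lipschitz, and let $0<\tau\le1/\ell$. Then the iteration $z\mapsto z+V_f(z)$ is exact, continuous and semistable. The minimal state dimension of such an algorithm is therefore exactly $(m-1)nq+\operatorname{rank}B$.*

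**Proof.** Continuity is clear. Define $(T\mathbf x)^j=x^j-\frac2{m-1}\Pi\sum_{k<j}x^k$, and let $\tilde x$ be the mean of the $x^j$. Then
$$\langle T\mathbf x,\mathbf x\rangle=\sum_j|(I-\Pi)x^j|^2+\frac m{m-1}\sum_j|\Pi(x^j-\tilde x)|^2\ge|P_\Lambda\mathbf x|^2.$$
By (1), equation (8) is equivalent to
$$z^j=(T\mathbf x)^j+\tau g^j+\tau\delta_{jm}\Pi\nabla F^0(\Pi x^1),\qquad g^j\in\partial F^j(x^j).\tag{9}$$

At an equilibrium, $\mathbf x=(x,\dots,x)$ with $x\in\ker B$, and hence $\sum_j(T\mathbf x)^j=0$. Summing (9) and applying $\Pi$ gives $\Pi(\nabla F^0(x)+\sum_jg^j)=0$. By Lemma 3, $x$ is the solution. Conversely, the solution and its optimal subgradients define an equilibrium $z\in\Lambda$ through (9).

Let $\Delta$ denote the difference between two evaluations, and put $e=\Delta[\nabla F^0(\Pi x^1)]$. The Baillon–Haddad inequality $\langle e,\Pi\Delta x^1\rangle\ge|e|^2/\ell$ [16] gives
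$$\langle e,\Pi\Delta x^m\rangle\ge-\frac\ell4|\Pi(\Delta x^m-\Delta x^1)|^2\ge-\frac\ell2|P_\Lambda\Delta\mathbf x|^2.$$
Together with (9) and monotonicity of the subdifferentials, this yields $\langle\Delta z,\Delta\mathbf x\rangle\ge\frac12|P_\Lambda\Delta\mathbf x|^2$. Since $\Delta z\in\Lambda$, we obtain
$$-\langle\Delta z,\Delta V\rangle\ge|\Delta V|^2.$$
The iteration is thus firmly nonexpansive and has a fixed point. Its fixed points are Lyapunov stable, and every orbit converges to one of them [16]. Its state has dimension $\dim\Lambda$, which matches Corollary 1. ∎

### 4.3 Algorithm Design with Minimal Width on Directed Graphs

Algorithm (8) uses the global projector $\Pi$. For resource allocation on a digraph with known $h$, consider instead the first algorithm of [1], with all costs multiplied by $\tau$:
$$\begin{aligned}
\dot x&=\operatorname{prox}_{\tau F^m}\Big[x-\tau\nabla F^0(x)+v+\gamma\sum_{j<m}z^j\Big]-x,\\
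\dot z^j&=\operatorname{prox}_{\tau F^j}[x-\gamma z^j]-x,\qquad1\le j<m,\\
\dot v&=-H^{-1}(x-d)-\alpha Lv-w,\\
\dot w&=\alpha Lv.
\end{aligned}\tag{10}$$
The state space is $\{\sum_ih_iw_i=0\}$, which is invariant. The output and the primal block are both $x$. The calls of agent $i$ depend only on $x_i$ and the view $(z_i^1,\dots,z_i^{m-1},v_i)\in\mathbb R^{mq}$.

To show that this width is optimal, we verify the hypotheses of Corollary 1. Our gain conditions differ from those in [1]. We add one cross term to the Lyapunov function used there, in order to control the consensus component of $v$.

**Theorem 3.** *Consider resource allocation under Assumption 1 on a strongly connected digraph. Let $0<\gamma<1/(m-1)$, $\tau c>n+m$ and $\alpha>2/(\lambda h_*)$. Then (10) is exact, continuous and semistable. Hence its width $mq$ per agent is the least possible among such algorithms with continuous views.*

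**Proof.** The field is jointly continuous, and it is locally Lipschitz in the state. At an equilibrium, $Lv=0$ and $\sum_i(x_i-d_i)=-\sum_ih_iw_i=0$. By (1) and Lemma 3, $x$ is the solution. Conversely, Lemma 3 provides an equilibrium.

Fix an equilibrium, and let $x,z,v,w$ now denote deviations from it. Put $S=\sum_ix_i$ and $Z=\sum_{j<m}z^j$. With $x^*$ the solution, let
$$R(x)=\tau\big[F^0(x^*+x)-F^0(x^*)-\langle\nabla F^0(x^*),x\rangle\big].$$
Define
$$U=\tfrac12|x|^2+R(x)+\tfrac\gamma2\sum_j|z^j|^2-\gamma\langle x,Z\rangle-\langle\bar v,S\rangle+\tfrac{1-h_*}2|v|_H^2+\tfrac{h_*}2|v+w|_H^2.$$
Using $R(x)\ge\tau c|x|^2/2$, $|S|^2\le n|x|^2$ and $\gamma(m-1)<1$, we get
$$2U\ge(\tau c-n)|x|^2+\gamma\sum_j|z^j-x|^2+|\bar v-S|^2+(1-h_*)|v_\perp|_H^2+h_*|v_\perp+w|_H^2.$$
So $U$ is positive definite and radially unbounded.

By (1) and monotonicity,
$$\langle v+\gamma Z-\nabla R(x)-\dot x,\ x+\dot x\rangle\ge0,\qquad\langle-\gamma z^j-\dot z^j,\ x+\dot z^j\rangle\ge0.$$
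Add these inequalities, and use $\dot{\bar v}=-S$ and Lemma 1. This gives
$$\begin{aligned}
\dot U\le{}&-(\tau c-n)|x|^2-|\dot x|^2-\sum_j|\dot z^j|^2-(1-h_*)\alpha\lambda|v_\perp|_H^2-h_*|w|_H^2\\
&-(1+\gamma)\langle x,\dot Z\rangle+\langle v_\perp,\dot x\rangle-\langle v_\perp,w\rangle_H-h_*\langle w,x\rangle.
\end{aligned}$$
Young's inequality, applied to the four cross terms, yields
$$\begin{aligned}
\dot U\le{}&-(\tau c-n-m)|x|^2-\tfrac12|\dot x|^2-\Big(1-\tfrac{(1+\gamma)^2}4\Big)\sum_j|\dot z^j|^2\\
&-\Big(\tfrac{\alpha\lambda}2-\tfrac1{h_*}\Big)|v_\perp|_H^2-\tfrac{h_*}4|w|_H^2.
\end{aligned}$$
Every term has a negative coefficient. Thus every equilibrium is stable and all trajectories are bounded. Since $\dot v$ and $\dot w$ are linear in $(x,v_\perp,w)$, the full velocity is square integrable. Each trajectory therefore has an equilibrium as a cluster point, and by stability it converges to that equilibrium. ∎

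## 5 Examples

**Example 1 (the dimensions of the fused LASSO in [1]).** Take $n=4$, $m=3$ and $q=2$, with quadratic $F^0$. For black-box resource allocation problems of this size, an exact, continuous and semistable algorithm needs $18$ non-primal variables in total and width $6$ at each agent. Algorithm (8) has exactly $18$ variables. Algorithm (10) has width $6$ and $30$ non-primal variables. In general its excess over the total bound is $2(n-1)q$, which does not depend on $m$.

**Example 2 (one variable suffices without stability).** Let $V_f$ be as in Theorem 2, and let $P=\dim\Lambda$. There is a curve $\psi:[0,\infty)\to\Lambda$ that takes every value at arbitrarily large times and satisfies
$$|\psi(s)-\psi(s')|\le|s-s'|^{1/P}\qquad\text{for }|s-s'|\le1.$$
To obtain it, concatenate sufficiently slow loops that fill growing cubes, using Peano curves with Hölder exponent $1/P$ [19]. Consider
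$$s_{t+1}=s_t+\min\big\{1,\ |V_f(\psi(s_t))|^P\big\},$$
with the output of (8) at $z=\psi(s_t)$. This algorithm is continuous and exact.

Since $V_f$ is $1$-Lipschitz, a step never passes a zero of $V_f\circ\psi$. Such zeros exist beyond every point. Every trajectory therefore increases to an equilibrium, and its output converges to the solution. So for $P\ge2$, semistability in Theorem 1(a) cannot be weakened to convergence of all trajectories.

**Example 3 (vanishing steps).** For a single sum, the incremental proximal method [20] stores only $x$ and a step size that tends to zero. If the step size is included in the state, then every $x$ with step size zero is an equilibrium. The method is therefore not exact in the sense of Definition 3. Corollary 1 shows that every continuous, semistable algorithm with fewer than $(m-1)q$ non-primal variables has such a false equilibrium on some instance.

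## 6 Conclusion

An exact, continuous and semistable algorithm for problem (2) needs $(m-1)nq+\operatorname{rank}B$ non-primal variables, and this many suffice when the smooth costs have Lipschitz gradients. Nonlinear updates, variable metrics and additional oracle calls do not lower this number. In resource allocation, the $m-1$ subgradient estimators and the multiplier that each agent uses in [1] have the least possible dimension.

The results concern deterministic, time-invariant algorithms with black-box access to the nonsmooth costs. The exact total dimension under a fixed communication graph remains open, as does the trade-off between dimension and accuracy for inexact algorithms.
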